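\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\newcommand{\ul}[1]{\underline{#1}}

\title{Richness of Condorcet domains, powers of two, and a four-fifths bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A domain of linear orders is $r$-rich if each alternative takes each of the ranks $1,\ldots,r$ in some order. Markstr\"om, Riis and Zhou proved that an Arrow's single-peaked domain on $n$ alternatives has richness at most $\lfloor n/2\rfloor+1$, and asked for the maximum richness $R(n)$ of an arbitrary Condorcet domain.

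We prove that $R(n)\leq\max\{2^k,4n/5\}$, where $2^k\leq n<2^{k+1}$, and construct domains which show that the constant $4/5$ cannot be lowered. For $k\geq2$ we find that $R(n)=2^k$ when $2^k\leq n\leq5\cdot2^{k-2}+1$, while $R(n)>2^k$ when $n\geq5\cdot2^{k-2}+3$. This answers the question exactly on the first quarter of each interval between consecutive powers of two, and our bounds also meet for all $n\leq11$. For the remaining $n$ we obtain $\lfloor9n/13\rfloor\leq R(n)\leq4n/5$.
\end{abstract}

\section{Introduction}

Pairwise majority voting can produce cycles, and a classical way to avoid them is to restrict the preferences which voters may hold. The sets of linear orders for which this works are the Condorcet domains. Early examples are the single-peaked domain of Black \cite{black}, Arrow's local version of it \cite{arrow}, and the group-separable domains of Inada \cite{inada}. Since each such domain forbids some opinions, one would like to know how evenly it can still treat the alternatives. A basic requirement is minimal richness \cite{aswal}, which asks that every alternative can be ranked first.

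Markstr\"om, Riis and Zhou \cite{MRZ} turned this requirement into a numerical parameter. The \emph{richness} of a domain is the largest $r$ for which every alternative can take each of the ranks $1,\ldots,r$. They proved that an Arrow's single-peaked domain on $n$ alternatives has richness at most $\lfloor n/2\rfloor+1$, and that Black's domain attains this value. Tran, Tran and Tsujie \cite{TTT} have since characterised the richness of maximal Arrow's single-peaked domains in terms of regular vines.

Less is known outside this class. Question 1 of \cite{MRZ} asks for the maximum richness $R(n)$ of a Condorcet domain on $n$ alternatives, and the values $R(3)=2$ and $R(4)=R(5)=R(6)=4$ were found there by computer. When $n$ is a power of two the balanced group-separable domain gives every alternative every rank, in fact equally often \cite{BBEFS}. For other $n>6$ we know of no earlier upper bound apart from $R(n)\leq n$.

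In this paper we give an upper bound for all Condorcet domains: a domain with richness $r>4n/5$ can only exist if there is a power of two between $r$ and $n$. The constant $4/5$ is best possible. As a consequence $R(n)$ stays equal to $2^k$ from $n=2^k$ until $n$ is about $\frac54\cdot2^k$, and we locate the end of this interval up to one undecided value of $n$. We do not determine $R(n)$ for every $n$, but our constructions raise the general lower bound from $\lfloor n/2\rfloor+1$ to $\lfloor9n/13\rfloor$ for large $n$.

The results are stated in Section \ref{sec:results}. In Section \ref{sec:structure} we extend the bound from \cite{MRZ} to all minimally rich Condorcet domains, with an additional term, and use this to show that a very rich domain is organised around two or four blocks of alternatives. In Section \ref{sec:upper} we prove that all these blocks are large, which gives the upper bound by induction. Section \ref{sec:constructions} contains the constructions, and we end with some open problems.

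\section{Notation and definitions}

Let $X$ be a set of $n$ alternatives. A \emph{domain} $D$ is a set of linear orders on $X$. We write orders as words, beginning with the alternative of rank 1. The \emph{restriction} of $D$ to $Y\subseteq X$ is obtained by deleting the alternatives outside $Y$ from every order. A pattern such as $xyz$ \emph{occurs} if some order in $D$ has $x$ above $y$ and $y$ above $z$. A set $A$ is above a set $B$ in an order if each element of $A$ is above each element of $B$, and we then write $AB$. An alternative $z\notin M$ \emph{splits} the set $M$ if it lies between two elements of $M$ in some order of $D$.

A domain is a \emph{Condorcet domain} if every profile of an odd number of orders from it has a transitive majority relation. Profiles with three voters show that in a Condorcet domain
\begin{equation}\label{C}
\text{at most two of the patterns } xyz,\ yzx,\ zxy \text{ occur,}\tag{C}
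\end{equation}
for any three alternatives $x,y,z$. In the other direction, Sen \cite{sen} showed that $D$ is a Condorcet domain if every triple satisfies a \emph{never condition}, that is, has a member which is never first, never middle or never last within the triple. If every triple has a member which is never last, then $D$ is an \emph{Arrow's single-peaked domain}.

\begin{definition}[\cite{MRZ}]
A domain is $r$-rich if for each alternative $x$ and each $\ell\in\{1,\ldots,r\}$ some order gives $x$ rank $\ell$. Its richness is the largest such $r$.
\end{definition}

We let $R(n)$ denote the maximum richness of a Condorcet domain on $n$ alternatives. A 1-rich domain is called \emph{minimally rich}. In such a domain we fix, for each alternative $x$, an order $\tau_x$ which ranks $x$ first. A restriction of a minimally rich Condorcet domain is again a minimally rich Condorcet domain, and there we use the restrictions of the orders $\tau_x$.

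For $s$ a power of two, the \emph{balanced group-separable domain} $\mathcal G_s$ is defined recursively. The domain $\mathcal G_1$ has one alternative, and $\mathcal G_{2s}$ consists of all words $uv$ and $vu$, with $u$ and $v$ taken from two disjoint copies of $\mathcal G_s$. By induction every triple satisfies a never middle condition and every alternative takes all $s$ ranks.

\section{Richness in general Condorcet domains}\label{sec:results}

Our main result is the following upper bound.

\begin{theorem}\label{thm:upper}
If there is an $r$-rich Condorcet domain on $n$ alternatives and $r>4n/5$, then the interval $[r,n]$ contains a power of two. Equivalently, for $2^k\leq n<2^{k+1}$,
\[
R(n)\leq\max\{2^k,\lfloor4n/5\rfloor\}.
\]
\end{theorem}

It is complemented by two families of rich domains.

\begin{theorem}\label{thm:lower}
The function $R$ is non-decreasing. If $s$ is a power of two and $1\leq c\leq s$, then
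\[
R(3s+c)\geq2s+c\qquad\text{and}\qquad R(5s+3c)\geq4s+c.
\]
\end{theorem}

Before proving the theorems we collect their consequences.

\begin{corollary}\label{cor:main}
Let $k\geq2$ and $2^k\leq n<2^{k+1}$.
\begin{enumerate}
\item If $n\leq5\cdot2^{k-2}+1$ then $R(n)=2^k$, and if $n\geq5\cdot2^{k-2}+3$ then $R(n)>2^k$.
\item $R(n)\geq\max\left\{2^k,\ n-2^{k-1},\ \lfloor(n+7\cdot2^{k-2})/3\rfloor\right\}\geq\lfloor9n/13\rfloor$.
\item $R(n)=n$ if and only if $n=2^k$.
\end{enumerate}
Moreover, Theorem \ref{thm:upper} fails if $4/5$ is replaced by any smaller constant.
\end{corollary}
\begin{proof}
Put $s=2^{k-2}$. By monotonicity and the domain $\mathcal G_{4s}$ we have $R(n)\geq4s$. Part 1 follows since $\lfloor4(5s+1)/5\rfloor=4s$ and $R(5s+3)\geq4s+1$.

In part 2, the term $n-2s$ exceeds $4s$ only if $n>6s$, and it is then given by the first family with block size $2s$ and $c=n-6s$. The last term exceeds $4s$ only if $n\geq5s+3$, and it is then given by the second family with $c=\lfloor(n-5s)/3\rfloor$. We have $n-2s\geq9n/13$ for $n\geq13s/2$, and $(n+7s)/3\geq9n/13$ for $n\leq13s/2$.

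Part 3 is immediate from Theorem \ref{thm:upper}. Finally, for $s\geq2$ the interval $[4s+1,5s+3]$ contains no power of two, and $(4s+1)/(5s+3)$ tends to $4/5$.
\end{proof}

Table \ref{tab:small} shows the bounds for small $n$. For $n\leq6$ they agree with the computation in \cite{MRZ}.

\begin{table}[h]
\centering
\begin{tabular}{l*{14}{c}}
\toprule
$n$ & 3&4&5&6&7&8&9&10&11&12&13&14&15&16\\
\midrule
Lower bound & 2&4&4&4&5&8&8&8&8&8&9&10&11&16\\
Upper bound & 2&4&4&4&5&8&8&8&8&9&10&11&12&16\\
\bottomrule
\end{tabular}
\caption{Bounds for the maximum richness $R(n)$}\label{tab:small}
\end{table}

\section{The structure of rich Condorcet domains}\label{sec:structure}

Throughout this section $D$ is a minimally rich Condorcet domain on $n\geq2$ alternatives.

\subsection{Sets which are not split}

Let $\mu(D)$ be the largest size of a set $M$ for which some alternative $z\notin M$ does not split $M$.

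\begin{proposition}\label{prop:centre}
Some alternative has rank at most $\lfloor n/2\rfloor+\mu(D)$ in every order of $D$.
\end{proposition}
\begin{proof}
Let $x$ be the majority winner of the profile $(\tau_w)_{w\in X}$, with one order discarded if $n$ is even. For each $z\neq x$, at most $\lfloor n/2\rfloor$ of the $n$ orders $\tau_w$ have $z$ above $x$.

Take $u\in D$ and let $P$ be the set of alternatives above $x$ in $u$. We may assume that $P\neq\emptyset$. For distinct $w,z\in P$ draw an arc $w\to z$ if $\tau_w$ contains $wxz$ and $z$ splits $\{w,x\}$. We will show that this digraph is acyclic.

For an arc $w\to z$ the restriction of $D$ to $\{w,x,z\}$ is one of
\[
\text{(a)}\quad\{wxz,\ wzx,\ xzw,\ zxw\},\qquad\qquad\text{(b)}\quad\{wxz,\ wzx,\ xwz,\ zwx\}.
\]
Indeed, if $xzw$ occurs then \eqref{C} excludes $zwx$. So $u$ contains $wzx$ and $\tau_z$ contains $zxw$, which excludes $xwz$. If $xzw$ does not occur then $wzx$ does, since $z$ splits $\{w,x\}$, and $\tau_x$ contains $xwz$. This excludes $zxw$, so $\tau_z$ contains $zwx$.

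Suppose that an arc $w\to z$ of kind (a) is followed by an arc $z\to v$ of kind (b). We claim that $v\neq w$ and $w\to v$. Since $z$ is never last in $\{z,x,v\}$, we have $v\neq w$ and $\tau_w$ contains $wxzv$. It remains to see that $v$ splits $\{w,x\}$. Take an order containing $zvx$. As $w$ is never between $z$ and $x$, it contains $wzvx$ or $zvxw$. In the first case we are done. In the second case both $wzv$ and $zvw$ occur, so $vwz$ does not. The order $u$ contains $wzx$, and therefore it has $v$ between $w$ and $x$. This proves the claim.

A shortest directed cycle would thus have arcs of only one kind. That is impossible, since arcs of kind (a) point upwards in $\tau_x$ and arcs of kind (b) point downwards. Hence some $z\in P$ has no incoming arc.

Let $M$ consist of $x$ and all $w\in P\setminus\{z\}$ for which $z$ does not split $\{w,x\}$. Then $z$ does not split $M$. For each $w\in P\setminus M$, including $w=z$, the order $\tau_w$ has $z$ above $x$. So the rank of $x$ in $u$ is $|P\setminus M|+|M|\leq\lfloor n/2\rfloor+\mu(D)$.
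\end{proof}

A maximal Arrow's single-peaked domain is minimally rich and has four orders on every triple \cite{slinko,local}. Each member of a triple then appears in the middle, so $\mu(D)=1$, and the bound $\lfloor n/2\rfloor+1$ of \cite{MRZ} is a special case of the proposition.

\subsection{Frames}

\begin{definition}
Let $t\in\{2,4\}$ and take indices modulo $t$. A \emph{frame} is a sequence of disjoint non-empty sets $A_0,\ldots,A_{t-1}$, called blocks, such that every order of $D$ arranges the blocks, for some $i$, as
\[
A_iA_{i+1}\quad\text{if }t=2,\qquad\qquad A_iA_{i+1}A_{i-1}A_{i+2}\quad\text{if }t=4.
\]
The order is then of \emph{type} $i$. Let $S$ be the union of the blocks. An alternative $z\notin S$ is \emph{attached to} $A_i$ if it is below $S$ in every order whose type is not $i$. It is \emph{central} if, for every $i$, it is above $S\setminus A_i$ in every order of type $i$.
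\end{definition}

The definition is invariant under cyclic shifts of the indices. For $t=4$ the four arrangements are
\[
0132,\qquad1203,\qquad2310,\qquad3021.
\]
They form the known maximal Condorcet domain with four orders on four alternatives, see \cite{PS}. Our next lemma lists the ways in which a further alternative can relate to a frame.

\begin{lemma}\label{lem:classify}
For every frame and every $z\notin S$ one of the following holds.
\begin{enumerate}
\item $z$ is central, or is attached to a block.
\item Adding $z$ to one of the blocks gives a frame.
\item $(S,\{z\})$ is a frame.
\item $t=2$, and the blocks can be named $A$ and $B'\cup B''$ so that $(A,B',B'',\{z\})$ is a frame.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\tau_z$ has type 0.

\emph{The case $t=2$.} Write $A=A_0$ and $B=A_1$. Let $B_0$ be the set of $b\in B$ which are above $z$ in some order of type 0, and $B_1$ the set of $b\in B$ which are below $z$ in some order of type 1.

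Suppose first that $B_0=\emptyset$. If also $B_1=\emptyset$, then $z$ can be added to $A$. Otherwise take $b\in B_1$. For every $a\in A$ the pattern $zba$ occurs and $\tau_a$ contains $azb$, so $baz$ does not occur. Hence $z$ is central.

Now let $B_0\neq\emptyset$. For $a\in A$ and $b\in B_0$ both $zab$ and $abz$ occur, so $bza$ does not. Thus
\begin{equation}\label{eq:one}
\text{in type 1, if $z$ is above an element of $A$, then $z$ is above $B_0$.}
\end{equation}
In particular $\tau_b$ has the form $BAz$ for $b\in B_0$. So for $a\in A$ and $b\in B_1$ both $baz$ and $zba$ occur, and $azb$ does not. Thus
\begin{equation}\label{eq:two}
\text{in type 0, if $z$ is below an element of $A$, then $z$ is below $B_1$.}
\end{equation}
If $B_1=\emptyset$ then \eqref{eq:one} shows that $z$ is attached to $A$. Otherwise some order of type 1 has $z$ above $A$, so \eqref{eq:one} gives $B_0\subseteq B_1$. Applying \eqref{eq:two} to an order $\tau_a$ gives $B_1\subseteq B_0$. Put $B'=B_0=B_1$ and $B''=B\setminus B'$. Every order now has one of the forms
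\[
zAB,\qquad AB'zB'',\qquad BAz,\qquad B''zB'A,
\]
and all four appear. If $B''=\emptyset$ we have case 3. Otherwise take $b'\in B'$ and $b''\in B''$. The order $\tau_{b'}$ contains $b'b''z$, and $b''zb'$ occurs, so $zb'b''$ does not. The first form is therefore $zAB''B'$. Now $zb''b'$ and $b'zb''$ occur, so $b''b'z$ does not, and the third form is $B'B''Az$. This is case 4.

\emph{The case $t=4$.} Choose one representative from each block and call them $0,1,2,3$. For an order $u$ let $p(u)$ be the number of representatives above $z$. Let $\pi_i$ be the set of non-zero values of $p$ on orders of type $i$. The order $\tau_i$ shows that $\pi_i\neq\emptyset$. Using only that $z0132$ occurs, we show that one of the following holds:
\begin{itemize}
\item[(I)] $\pi_1=\pi_2=\pi_3=\{4\}$;
\item[(II)] $\pi_0=\pi_1=\pi_2=\pi_3=\{1\}$;
\item[(III)] $\pi_0=\{1\}$, $\pi_1\subseteq\{2,3\}$, $\pi_2\subseteq\{3,4\}$, $\pi_3\subseteq\{1,2\}$.
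\end{itemize}
Every exclusion below is an application of \eqref{C}. In particular, $xyz$ and $yzx$ cannot both occur when $x$ precedes $y$ in $0132$.

Suppose that $02z$ or $13z$ occurs. The pattern $13z$ excludes $3z1$ and so forces $\pi_3=\{4\}$. Hence $02z$ occurs in either case. An order containing $02z$ also contains $32z$, so $2z0$ and $2z3$ are excluded. This gives $\pi_2=\{4\}$ and $\pi_1\subseteq\{1,4\}$. If $1\in\pi_1$ then $z20$ and $20z$ occur, which excludes $0z2$. Then $\tau_0$ contains $01z$, although $1z0$ occurs, a contradiction. So $\pi_1=\{4\}$, the pattern $13z$ occurs, and we have (I).

Suppose that neither $02z$ nor $13z$ occurs. Then $\pi_0,\pi_3\subseteq\{1,2\}$ and $4\notin\pi_1$, and the patterns $0z3$, $3z2$ and $z21$ occur. If $1\in\pi_1$ then $1z0$ and $z23$ occur, which excludes $01z$ and $23z$ and gives $\pi_0=\pi_2=\{1\}$. In turn $2z1$ and $z30$ occur, which excludes $12z$ and $30z$, and we have (II). If $1\notin\pi_1$ then $12z$ occurs, which excludes $2z1$ and gives $\pi_2\subseteq\{3,4\}$. In turn $21z$ occurs, which excludes $1z2$, and we have (III).

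If $p$ vanishes on an order of type $i\neq0$, then one of (I)--(III) also holds with the indices shifted by $i$. Comparing the lists, we see that this is impossible in case (III), and that in case (I) it forces $\pi_0=\{4\}$.

Changing one representative changes each $p(u)$ by at most 1. In (II) we always have $p\leq1$, while in (I) and (III) some order has $p\geq3$. In (III) we have $p\leq2$ on all orders of type 3, while in (I) some such order has $p=4$. So the same case holds for all choices of representatives.

In case (II) $z$ is central. In case (III) $p$ vanishes only on orders of type 0, and $z$ can be added to $A_0$. In case (I), every order of type other than 0 has $z$ above $S$ or below $S$. If $z$ is below $S$ in all of them, then it is attached to $A_0$. Otherwise $\pi_0=\{4\}$ for all choices of representatives, so $z$ does not split $S$ and we have case 3.
\end{proof}

Given a frame, let $H_i$ be the set of alternatives attached to $A_i$, and put $X_i=A_i\cup H_i$. These sets are disjoint, since $\tau_z$ has type $i$ for $z\in H_i$, and they contain no central alternative.

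\begin{lemma}\label{lem:frame}
If $D$ is $r$-rich and $r>3n/4$, then there is a frame for which the sets $X_i$ partition $X$ and $|X_i|<r$ for all $i$.
\end{lemma}
\begin{proof}
Put $d=n-r$. By a \emph{half} of a frame we mean a set $A_i$ if $t=2$, and a set $A_i\cup A_{i+1}$ if $t=4$. In both cases no element of $A_{i-1}$ splits this half. Call a frame \emph{large} if it has a half with more than $d$ elements.

Proposition \ref{prop:centre} gives $\mu(D)\geq r-n/2>d$, so there is a large frame of the form $(M,\{z\})$. Choose a large frame with $|S|$ maximum. Cases 2--4 of Lemma \ref{lem:classify} would give a large frame with one more alternative. Hence $X$ is partitioned by the sets $X_i$ and the set $C$ of central alternatives.

In an order of type $i$ a central alternative has rank at most $|C|+|X_i|$. It therefore suffices to prove that $|C|+|X_i|<r$ for all $i$, since this also forces $C=\emptyset$.

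Suppose that $|C|+|X_0|\geq r$, say. The other sets $X_i$ then have at most $d$ elements in total, so a half $M$ with $|M|>d$ contains $A_0$. Take $y\in S\setminus M$ which does not split $M$. If $y$ is below $M$ in an order, then it is also below $C$, and its rank exceeds $|C|+d+1$. If $y$ is above $M$, then it is above $X_0$, so its rank is at most $|C|+d$. Its rank is then also at most $n-|M|<r$. Thus $y$ never takes the rank $\min\{|C|+d+1,r\}$, a contradiction.
\end{proof}

\section{The upper bound}\label{sec:upper}

If one block of a frame is too small, then its elements can only reach certain ranks by having attached alternatives above them. We first show that this requires many attached alternatives.

\subsection{Pushing alternatives down}

In this subsection $D$ is a minimally rich Condorcet domain on a disjoint union $B\cup H$, where $B\neq\emptyset$, and some order of $D$ has $B$ above $H$.

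\begin{definition}
A pair $(x,y)$ of elements of $B$ is \emph{twisted} by $z\in H$ if both $zxy$ and $yzx$ occur.
\end{definition}

For such a pair $xyz$ does not occur. So $\tau_x$ contains $xzy$, and every order with $B$ above $H$ contains $yxz$. This excludes $zyx$, so $\tau_z$ contains $zxy$.

\begin{lemma}\label{lem:twist}
Let $(x,y)$ be twisted by $z$, and let $u',u''$ be orders with $B$ above $H$. Suppose that $e$ elements of $B$ are above $x$ in $u'$ and $f$ elements of $B$ are below $y$ in $u''$. Then $x$ and $y$ are among the first $e+f$ elements of $B$ in $\tau_z$.
\end{lemma}
\begin{proof}
We show that each $w\in B$ which is not below $y$ in $\tau_z$ is above $x$ in $u'$ or below $y$ in $u''$. This holds for $w=x$ and $w=y$. If it fails for another $w$, then $u'$ contains $yxw$ and $u''$ contains $wyx$, so $xwy$ does not occur. Hence $\tau_x$ contains $xzyw$. Now $xzw$ occurs and $u''$ contains $wxz$, so $zwx$ does not occur. But then $\tau_z$ contains $zxwy$, although $xwy$ does not occur.
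\end{proof}

\begin{lemma}\label{lem:push}
Let $b=|B|$, $h=|H|$ and $m=b+c$, where $c\geq1$. Suppose that for every $z\in H$
\begin{enumerate}
\item $z$ takes every rank $\ell\geq1$ with $m-h\leq\ell\leq b$, and
\item all pairs twisted by $z$ lie among the first $m-h-1$ elements of $B$ in $\tau_z$.
\end{enumerate}
Let $L$ be the set of elements of $B$ which have rank at least $m$ in some order. Then $L=\emptyset$ or $|L|\leq2h-c$. In particular, if $L=B$ then $m\leq2h$.
\end{lemma}
\begin{proof}
The \emph{cut} of $z\in H$ in an order is the set of elements of $B$ below $z$. For $1\leq j\leq\min\{b,h-c+1\}$, let $T(z,j)$ be the intersection of all cuts of $z$ with at least $j$ elements. We first prove:
\begin{itemize}
\item[$(*)$] $T(z,j)$ has at least $j$ elements and contains every cut of $z$ with fewer than $j$ elements. If the cut of $z$ in $u$ has at least $j$ elements, then $T(z,j)$ is a final segment of the restriction of $u$ to $B$.
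\end{itemize}
Let $F$ consist of the last $j$ elements of $B$ in $\tau_z$. Since $b-j+1\geq m-h$, no element of $F$ is in a pair twisted by $z$. So if an element of $F$ is above $z$ in some order, then all of $B\setminus F$ is above $z$ as well. Thus each cut either contains $F$ or is a proper subset of $F$, which gives the first sentence of $(*)$.

For the second, suppose that $x\in T(z,j)$ is above $y\in B\setminus T(z,j)$ in $u$. Then $u$ contains $zxy$. Some cut contains $x$ but not $y$, so $(x,y)$ is twisted by $z$, and $y\notin F$. The cut of $z$ in $\tau_x$ contains $y$, and hence contains $F$, but it does not contain $x$. This contradicts $x\in T(z,j)$ and proves $(*)$.

Call $(u,Z)$ a \emph{push} if $u\in D$, $Z\subseteq H$, $1\leq|Z|-c+1\leq b$, and $Z$ is above the last $|Z|-c+1$ elements of $B$ in $u$. Let $U(u,Z)$ be the set of these elements. If $x\in B$ has rank at least $m$ and has $e$ elements of $B$ below it, then at least $e+c$ elements of $H$ are above it. So every element of $L$ lies in some $U(u,Z)$.

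Choose pushes $(u_1,Z_1),(u_2,Z_2),\ldots$ for as long as possible, each time with $Z_i$ disjoint from the earlier sets and, subject to this, of maximum size. Let $L_i$ be the union of $U(u,Z)$ over all pushes for which $Z$ meets $Z_1\cup\cdots\cup Z_i$, with $L_0=\emptyset$. The last of these sets contains $L$. As the sets $Z_i$ are disjoint, it suffices to show that
\begin{equation}\label{eq:step}
|L_i\setminus L_{i-1}|\leq2|Z_i|-c.
\end{equation}

Put $j=|Z_i|-c+1$. By $(*)$ the sets $T(z,j)$ with $z\in Z_i$ are final segments of $u_i$ restricted to $B$, so one of them, say $T=T(z_0,j)$, contains the others. Let $(u,Z)$ be a push such that $Z$ contains some $z\in Z_i$ but meets no earlier set. Then $|Z|\leq|Z_i|$, so $U(u,Z)$ is a final segment with at most $j$ elements, all below $z$. By $(*)$ it is contained in $T(z,j)$. Hence $L_i\setminus L_{i-1}\subseteq T$.

By the first assumption some order $v$ gives $z_0$ the rank $b-j+1=m-|Z_i|$. Let $Y$ consist of $z_0$ and the elements of $H$ above it in $v$. The cut $V$ of $z_0$ in $v$ has $j-1+|Y|\geq j$ elements, so $T\subseteq V$. If $|Y|\leq|Z_i|$ then $|V|\leq2|Z_i|-c$, and \eqref{eq:step} follows. If $|Y|>|Z_i|$ then $(v,Y)$ is a push, and $Y$ meets an earlier set by the choice of $Z_i$. Then $U(v,Y)\subseteq V\cap L_{i-1}$, and
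\[
|V\setminus L_{i-1}|\leq(j-1+|Y|)-(|Y|-c+1)=|Z_i|-1\leq2|Z_i|-c.\qedhere
\]
\end{proof}

\subsection{The sizes of the blocks}

Now let $D$ be an $r$-rich Condorcet domain on $n\geq2$ alternatives with $r>4n/5$. Put $d=n-r$, so that $r>4d$. Fix a frame as in Lemma \ref{lem:frame}, and write $a_i=|A_i|$, $h_i=|H_i|$ and $h=\sum_i h_i=n-|S|$.

We will use the following consequences of the definitions without further comment. In an order of type $i$, only elements of $S\cup H_i$ can be above an element of $S$, and only elements of $X_i$ can be above an element of $A_i$. If $z\in H_i$ has rank at most $|S|$, then it is above some element of $S$, so the order has type $i$ and $z$ keeps its rank in the restriction to $S\cup H_i$. If its rank is at most $a_i$, then it also keeps its rank in the restriction to $X_i$.

\begin{lemma}\label{lem:S}
$|S|\geq r$, and hence $h\leq d$.
\end{lemma}
\begin{proof}
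Suppose that $|S|<r$. For each $i$ we apply Lemma \ref{lem:push} to the restriction to $S\cup H_i$, with $B=S$ and $m=r$. The first assumption holds by the remarks above. Let $(x,y)$ be twisted by $z\in H_i$. Since $xyz$ does not occur, $\tau_x$ has type $i$, so $x\in A_i$. An order containing $yzx$ also has type $i$, so $y\in A_i$. The second assumption follows, as $\tau_z$ has type $i$ and $a_i<r-h_i$.

Let $L^{(i)}$ be the resulting set $L$. These sets cover $S$, since every element of $S$ takes rank $r$. Summing the bounds for the non-empty ones gives $|S|\leq2h-(r-|S|)$, that is, $r\leq2h$.

Since $|S|<r$ and $|X_i|<r$, the set $L^{(i)}$ is disjoint from $A_i$. So there are two indices $i\neq j$ for which $L^{(i)}$ and $L^{(j)}$ are non-empty. Then $|S|+h_i\geq r$, which means that $h-h_i\leq d$, and likewise $h-h_j\leq d$. Thus $h\leq2d$ and $r\leq4d$, a contradiction.
\end{proof}

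\begin{lemma}\label{lem:blocks}
Every block has at least $m=\lceil r/t\rceil$ elements.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:S} some block has at least $m$ elements. If the lemma fails we may therefore assume that $a_0<m\leq a_{t-1}$. We will establish three facts.
\begin{itemize}
\item[(i)] In every order of type other than 0, at least $m$ elements of $S$ are above $A_0$.
\item[(ii)] $2h_0<m$.
\item[(iii)] For each $y\in A_0$ there is an order of type other than 0 in which at most $m-2h_0$ elements of $A_0$ are below $y$.
\end{itemize}

These facts lead to a contradiction as follows. Each $x\in A_0$ takes the rank $|X_0|+1\leq r$, in an order which cannot have type 0. By (i), at most $|X_0|-m\leq h_0-1$ elements of $A_0$ are above $x$ in this order. By (iii) and Lemma \ref{lem:twist}, the pairs in $A_0$ twisted by $z\in H_0$ lie among the first $m-h_0-1$ elements of $A_0$ in $\tau_z$. So Lemma \ref{lem:push} applies to the restriction to $A_0\cup H_0$. By (i), each element of $A_0$ takes rank $m$ in an order of type 0, and hence in this restriction. The lemma gives $m\leq2h_0$, contradicting (ii).

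\emph{The case $t=2$.} Here (i) holds since $a_1\geq m$, and (ii) holds since $2h_0\leq2d<m$. An order giving $y\in A_0$ rank $r$ has type 1, as $|X_0|<r$. It has $H_0$ below $y$, and so it has at most $d-h_0\leq m-2h_0$ elements of $A_0$ below $y$. This is (iii).

\emph{The case $t=4$.} Now $h\leq d<m$. An element of $A_{i-1}$ has rank at most $|X_{i-2}|+|X_{i-1}|$ in orders of types $i-2$ and $i-1$, and rank greater than $a_i+a_{i+1}$ in the other orders. Hence
\begin{equation}\label{eq:balance}
a_i+a_{i+1}\leq|X_{i-2}|+|X_{i-1}|,
\end{equation}
since otherwise it would miss the rank $|X_{i-2}|+|X_{i-1}|+1\leq(n+1)/2\leq r$. In particular $a_i+a_{i+1}\leq n/2$ for all $i$.

Put $q=a_1+a_2$. Both $q=|S|-(a_3+a_0)$ and $r-q$ are at least $r-n/2>r/4$. Thus
\[
m\leq q\qquad\text{and}\qquad q+m\leq r.
\]
Since also $a_3\geq m$, this gives (i). The rank of an element of $A_0$ satisfies the following bounds, where the second line uses \eqref{eq:balance}:
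\[
\begin{array}{ll}
\text{type 0:}&\text{at most }a_0+h_0<q+m,\\
\text{type 3:}&\text{at most }a_3+a_0+h_3\leq q+h<q+m,\\
\text{type 1:}&\text{at most }n-a_3<r,\\
\text{type 2:}&\text{greater than }q+a_3\geq q+m.
\end{array}
\]
So each element of $A_0$ takes rank $q+m$ in an order of type 1, and rank $r$ in an order of type 2. The first of these orders gives it rank $m$ in the restriction to $A_0\cup H_1$.

We claim that $2h_1\geq m$. Suppose not, and consider the restriction to $A_0\cup H_1$. It has no twisted pairs, because $\tau_x$ has $A_0$ above $H_1$ for each $x\in A_0$. Let $z\in H_1$ and $m-h_1\leq\ell\leq a_0$, so that $\ell>h_1$. Some order of $D$ gives $z$ rank $q+\ell$, and it has type 1. The number of elements of $S$ above $z$ is at least $q+\ell-h_1>q$ and less than $q+a_0$. So $z$ is below $A_1\cup A_2$ and above $A_3$, and it has rank $\ell$ in the restriction. Lemma \ref{lem:push} now gives $m\leq2h_1$, which proves the claim.

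As $h_0+h_1\leq d<m$, we get $h_0<m/2\leq h_1$, which gives (ii). An order of type 2 which gives $y\in A_0$ rank $r$ has $H_0\cup H_1$ below $y$. It therefore has at most $d-h_0-h_1<m-2h_0$ elements of $A_0$ below $y$. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use induction on $n$, the case $n=1$ being trivial. For $n\geq2$ take the frame above and let $m=\lceil r/t\rceil$.

The restriction of $D$ to each $X_i$ is $m$-rich. Indeed, by Lemma \ref{lem:blocks} an element of $A_i$ can only take a rank $\ell\leq m$ in an order of type $i$, and it keeps this rank in the restriction. An element of $H_i$ keeps every rank $\ell\leq m$, since $m\leq a_i$.

Choose $i$ with $|X_i|\leq n/t$. Then $m\geq r/t>4|X_i|/5$, so by induction there is a power of two $2^j$ with $m\leq2^j\leq|X_i|$. Now $t2^j$ is a power of two and $r\leq t2^j\leq n$.
\end{proof}

\section{Two constructions of rich domains}\label{sec:constructions}

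In this section we prove Theorem \ref{thm:lower}. We combine two known devices: substituting a domain for an alternative, as in Fishburn's replacement scheme \cite{fishburn}, and moving alternatives step by step through one fixed order, as in \cite{DKK}. The second device alone gives monotonicity.

\begin{lemma}
$R(n+1)\geq R(n)$.
\end{lemma}
\begin{proof}
Let $D$ be an $r$-rich Condorcet domain and fix $\sigma\in D$. Append a new alternative $z$ to every order of $D$, and add all orders obtained by inserting $z$ into $\sigma$. The new domain is $r$-rich. If $x$ is above $y$ in $\sigma$, then $x$ is never last in $\{x,y,z\}$, so it is a Condorcet domain.
\end{proof}

Let $s$ be a power of two and $1\leq c\leq s$. We divide the alternatives into \emph{large blocks} of size $s$, named by digits, and \emph{small blocks} of size $c$, named by Greek letters. Each large block carries a copy of $\mathcal G_s$. Each small block carries a minimally rich Condorcet domain, such as Black's. In each of these domains we fix a \emph{reference order}.

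A word in the blocks stands for a set of orders, by the following rules. An underlined block may be arranged by any order from its domain. In a bracket, such as $[2\,3\,\alpha]$, the last block may be arranged by any order from its domain, and is inserted as an interval at any position among the other alternatives in the bracket, including the two ends. All remaining blocks have their reference order.

The domain $D_1$, on $3s+c$ alternatives, is given by the words
\[
\ul1\,\ul2\,\ul3\,\alpha,\qquad
\ul2\,\alpha\,\ul1\,3,\qquad
\ul3\,\ul1\,\ul2\,\alpha,\qquad
1\,\ul3\,2\,\alpha,\qquad
[2\,\alpha]\,1\,3,\qquad
1\,[2\,3\,\alpha].
\]
The domain $D_2$, on $5s+3c$ alternatives, is given by the words
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\ul1\,\ul2\,\ul3\,\ul4\,\ul5\,\alpha\,\beta\,\gamma&
\ul5\,\gamma\,\ul1\,2\,\beta\,3\,4\,\alpha&
{[3\,4\,\alpha]}\,1\,2\,5\,\beta\,\gamma&
1\,2\,[3\,4\,5\,\alpha]\,\beta\,\gamma\\[2pt]
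\ul2\,\ul1\,\ul4\,\ul3\,5\,\alpha\,\beta\,\gamma&
1\,\ul5\,\ul2\,\beta\,\ul3\,4\,\alpha\,\gamma&
{[1\,2\,5\,\beta]}\,3\,4\,\alpha\,\gamma&
1\,2\,3\,[5\,4\,\alpha\,\beta]\,\gamma\\[2pt]
\ul3\,\ul4\,\alpha\,\ul1\,\ul2\,5\,\beta\,\gamma&
1\,2\,\ul5\,\beta\,3\,4\,\alpha\,\gamma&
{[5\,\gamma]}\,1\,2\,\beta\,3\,4\,\alpha&
1\,[5\,2\,\beta\,3\,4\,\alpha\,\gamma]\\[2pt]
\ul4\,\ul3\,\alpha\,\ul2\,\ul1\,5\,\beta\,\gamma&
1\,2\,3\,\ul5\,\ul4\,\alpha\,\beta\,\gamma&&
\end{array}
\]
The next two propositions complete the proof of Theorem \ref{thm:lower}.

\begin{proposition}
$D_1$ is $(2s+c)$-rich and $D_2$ is $(4s+c)$-rich.
\end{proposition}
\begin{proof}
If an underlined block has $j$ alternatives before it, then each of its elements takes all the ranks $j+1,\ldots,j+s$. The following values of $j$ appear.
\begin{center}
\begin{tabular}{cll}
\toprule
Block&$D_1$&$D_2$\\
\midrule
1&$0,\ s,\ s+c$&$0,\ s,\ s+c,\ 2s+c,\ 3s+c$\\
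2&$0,\ s,\ 2s$&$0,\ s,\ 2s,\ 2s+c,\ 3s+c$\\
3&$0,\ s,\ 2s$&$0,\ s,\ 2s,\ 3s,\ 3s+c$\\
4, 5&&$0,\ s,\ 2s,\ 3s,\ 4s$\\
\bottomrule
\end{tabular}
\end{center}
Since $c\leq s$, the elements of the large blocks take all the required ranks. An element of a small block can be first within its block. The two words in which that block moves then give it every rank up to at least $3s+1$ in $D_1$, and up to at least $5s+1$ in $D_2$.
\end{proof}

\begin{proposition}
$D_1$ and $D_2$ are Condorcet domains.
\end{proposition}
\begin{proof}
List the blocks as $1,2,3,\alpha$ for $D_1$ and as $1,2,3,4,5,\alpha,\beta,\gamma$ for $D_2$. The restriction of $D_1$ to blocks $1,2$ is contained in $\mathcal G_{2s}$, and the restriction of $D_2$ to blocks $1,2,3,4$ is contained in $\mathcal G_{4s}$.

Consider any other triple, let $Z$ be the last block in the list which meets it, and delete all later blocks. Now $Z$ is an interval in every order. A triple inside $Z$ satisfies a never condition of the domain on $Z$. If exactly two of its members are in $Z$, then the third is never middle. So let the triple be $\{x,y,z\}$, where only $z$ is in $Z$.

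Suppose that $Z$ is the last large block. The blocks below $Z$ always form a final segment of the word $1\,2$ in $D_1$, and of $1\,2\,3\,4$ in $D_2$. If $x$ and $y$ are in the same block, then $z$ is never middle. Otherwise the one in the block with the smaller number is never last.

Suppose that $Z$ is a small block. We associate with it an order $\sigma$ of the earlier blocks, each in its reference order, and two adjacent intervals $P,Q$ of $\sigma$.
\begin{center}
\begin{tabular}{cclll}
\toprule
Domain&$Z$&$\sigma$&$P$&$Q$\\
\midrule
$D_1$&$\alpha$&$2\,1\,3$&$2$&$1$\\
$D_2$&$\alpha$&$3\,4\,1\,2\,5$&$3\,4$&$1\,2$\\
$D_2$&$\beta$&$1\,2\,5\,3\,4\,\alpha$&$5$&$3$\\
$D_2$&$\gamma$&$5\,1\,2\,\beta\,3\,4\,\alpha$&$5$&$1$\\
\bottomrule
\end{tabular}
\end{center}
Reading through the defining words shows that every order has one of two forms.
\begin{enumerate}
\item $P\cup Z$ is above $Q$, and the part below $Z$ is a final segment of $\sigma$, up to a rearrangement within $Q$.
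\item $Q$ is above $P\cup Z$, and the part below $Z$ is a final segment of the word formed by $P$ followed by the part of $\sigma$ after $Q$.
\end{enumerate}
Let $x$ precede $y$ in $\sigma$. If $x,y\in Q$, then $z$ is never middle. If $x\in P$ and $y\in Q$, then $y$ is never middle. In all other cases both forms have $y$ below $x$ whenever $x$ is below $z$, so $x$ is never last.
\end{proof}

\section{Discussion}

For Arrow's single-peaked domains the maximum richness grows steadily with the number of alternatives. Among all Condorcet domains it instead depends on the position of $n$ between two powers of two. The ratio $R(n)/n$ has no limit: its upper limit is 1, and its lower limit lies between $9/13$ and $4/5$. With $2^k$ alternatives every alternative can take all $2^k$ ranks, but a single further rank requires a quarter more alternatives.

Proposition \ref{prop:centre} also shows where the additional richness comes from. A Condorcet domain can only exceed the single-peaked bound if some set of at least two alternatives is never split by an outside alternative, and the excess is smaller than the size of the largest such set.

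Our results leave one value of $n$ undecided at the end of each interval on which $R(n)=2^k$.

\begin{question}
Is $R(5\cdot2^{k-2}+2)=2^k$ for all $k\geq3$?
\end{question}

The first case is $n=12$. The restriction on $k$ is needed, since $R(7)=5$. Beyond this point our bounds differ by a factor which is asymptotically at most $52/45$, and we do not know whether the constructions in Section \ref{sec:constructions} are optimal.

\begin{problem}
Determine $R(n)$ for $5\cdot2^{k-2}+3\leq n<2^{k+1}$.
\end{problem}

\end{document}
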